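# A Short Convergence Proof for Peer-to-peer Online Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In peer-to-peer collaborative filtering, users take stochastic gradient steps on their own devices and average the shared part of the model by gossip. Bán, Kocsis and Pálovics stated that this process converges almost surely to the critical set of the expected loss. Their proof rests on two general theorems of stochastic approximation. We give a short proof that uses only calculus and basic martingale facts. Its main step adds a small bump to the loss, so that the level set through a given non-critical point contains no critical point. The original statement is false without correction: the trajectory must be bounded, the private gradient needs a moment condition, and the limit may be a set rather than a point. We prove the corrected theorem, dropping several of the original hypotheses, and justify each correction by a counterexample.

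**Categories and Subject Descriptors**

G.1.6 [**Numerical Analysis**]: Optimization; I.2.6 [**Artificial Intelligence**]: Learning

**Keywords**

Stochastic approximation, Gossip algorithms, Non-convex optimization, Collaborative filtering

## 1. INTRODUCTION

A recommender system can be trained without collecting the ratings in one place. In the scheme of Bán, Kocsis and Pálovics [3], each user holds a private parameter and a copy of a common parameter, and only the copies are exchanged. Theorem 2 of [3], its main result, asserts that if the initial loss is below a given level, then with probability one the parameters converge and approach the critical set of the expected loss.

The difficulty is that the loss is only continuously differentiable in the private parameters, so the usual second-order descent inequality is unavailable. Instead, one has to use the assumption that the set of critical values has empty interior. In [3] this step is delegated to Theorems 2.2 and 2.3 of [2]. We replace it with a two-paragraph argument (Lemma 2).

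The statement in [3] does not hold as it stands, and ours differs from it in three ways.

1. Convergence holds almost surely *on the event that the trajectory is bounded*. Under the assumptions of [3] the critical set is bounded, so no larger event is possible. The condition on the initial loss gives boundedness with high probability when the steps are small, but not always with probability one.
2. The second moment of the private gradient is assumed locally bounded. In [3] only the common gradient has a moment condition.
3. The iterates converge to a connected subset of the critical set. This is a single point if, for example, the critical set is finite, but not in general.

In other respects our result is stronger. It needs no Lipschitz condition, no global moment bound, no lower bound on the loss, no compact sublevel set, and no monotonicity or ratio condition on the steps.

Section 2 reviews earlier proofs. Section 3 contains the complete convergence proof. Section 4 estimates the probability that the trajectory is bounded, Section 5 gives the counterexamples, and Section 6 concludes.

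## 2. RELATED RESEARCH

The closest results are those of Bianchi, Fort and Hachem [6] and Bianchi and Jakubowicz [7], who treat models with no private part. Theorem 1 of [6] assumes bounded trajectories, and its authors note that it need not give convergence to a point. The split into an average and a disagreement vector comes from these papers, and the localization by indicators comes from [6, 14]. Our use of Young's inequality to make the disagreement recursion linear is standard in decentralized optimization (see, e.g., [12]).

These analyses end by invoking a general convergence theorem. Such theorems have been proved by comparison with continuous-time dynamics [4, 8] and by direct Lyapunov estimates [2, 9, 10]. The most direct proofs known to us are Proposition 4.6 of [10], with its preparatory lemmas, and Section 3.3 of [8], which also relies on a functional approximation theorem. Both have two parts: one shows that the values of the loss converge, and the other deduces that the cluster points are critical. Arguments that avoid the condition on critical values, such as [5], require a Lipschitz gradient and so do not cover the present setting.

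We borrow two devices from this literature. One is to absorb a convergent noise series into the iterates [2, 9, 10]. The other is that a non-critical level can eventually be crossed only downwards [2, 8]. Our addition is to perturb the loss so that the suspected cluster point itself lies on a non-critical level. One crossing argument then replaces both parts, and convergence of the values becomes a corollary. Moving a value with a bump function is familiar from Morse theory [13], but we have not seen it used for this purpose.

## 3. CONVERGENCE

User $u\in\{1,\dots,N\}$ holds a copy $\theta^u\in\mathbb R^{d_1}$ of the common parameter and a private parameter $\varphi^u\in\mathbb R^{d_2}$. Stack these into $x=(\boldsymbol\theta,\boldsymbol\varphi)$. The loss on a data point $X$ and its expectation, which is taken to be finite, are
$$\boldsymbol f(x,X)=\sum_{u=1}^N f^u(\theta^u,\varphi^u,X),\qquad f^*(x)=\mathbb E\boldsymbol f(x,X).$$
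Starting from a fixed $x_0$, the algorithm of [3] is
$$x_n=A_n(x_{n-1}-\gamma_nG_n),\qquad G_n=\nabla\boldsymbol f(x_{n-1},X_n),\qquad A_n=\operatorname{diag}(W_n,I).\tag{1}$$
The data $X_n$ and the $Nd_1\times Nd_1$ communication matrices $W_n$ form two independent i.i.d. sequences. Their independence is implicit in the proofs of [3] and explicit in [6, 7]. Let $\mathcal F_n$ be the history up to time $n$.

Put $J=(\mathbf 1\mathbf 1^T/N)\otimes I_{d_1}$, $J_\perp=I-J$ and $\Pi=\operatorname{diag}(J,I)$. Then $\Pi$ is the orthogonal projection onto the space $\mathcal H$ of states in which all copies agree. Write
$$z_n=\Pi x_n,\qquad \boldsymbol\theta_{\perp,n}=J_\perp\boldsymbol\theta_n,\qquad\text{so that}\qquad |x_n-z_n|=|\boldsymbol\theta_{\perp,n}|.$$

**ASSUMPTION 1.** *The entries of $W_n$ are non-negative, $W_nJ=J$, $J\,\mathbb EW_n=J$, and the spectral norm $\rho$ of $\mathbb E[W_n^TJ_\perp W_n]$ is less than one.*

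**ASSUMPTION 2.** *The steps satisfy $\gamma_n>0$, $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$.*

**ASSUMPTION 3.** *The function $\boldsymbol f(\cdot,X)$ is continuously differentiable, and $\mathbb E|\nabla\boldsymbol f(x,X)|^2$ is bounded on bounded sets of $x$.*

The two identities in Assumption 1 are the row and column stochasticity conditions, in the form in which [3] uses them. By Assumption 3 the gradients are locally uniformly integrable, so $\mathbb E\nabla\boldsymbol f(x,X)$ is continuous in $x$. Fubini's theorem along segments shows that it equals $\nabla f^*(x)$. Define
$$h=\Pi\nabla f^*,\qquad F=f^*|_{\mathcal H},\qquad \mathcal L=\{z\in\mathcal H:\nabla F(z)=0\}.$$
The map $h$ is continuous and equals $\nabla F$ on $\mathcal H$. Identifying $(\theta,\boldsymbol\varphi)$ with $(\mathbf 1\otimes\theta,\boldsymbol\varphi)$, the set $\mathcal L$ is the critical set of [3].

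We begin with consensus. Given $R\in(0,\infty]$, let $\chi_n$ be the indicator of the event $\{|x_k|\le R\text{ for all }k<n\}$. Thus $\chi_0=1$, $\chi_n\le\chi_{n-1}$, and $\chi_n$ is $\mathcal F_{n-1}$-measurable. Set
$$v_n=\mathbb E\big[\chi_n|\boldsymbol\theta_{\perp,n}|^2\big],\qquad S=|\boldsymbol\theta_{\perp,0}|^2+\sum_n\gamma_n^2.$$
The letter $C$ denotes constants that may depend on $R$ and on the model, but not on $n$, $x_0$ or the steps.

**THEOREM 1.** *Let Assumptions 1 and 2 hold, and suppose that $\mathbb E|\nabla_\theta\boldsymbol f(x,X)|^2\le\sigma^2$ whenever $|x|\le R$. Then $\sum_{n\ge0}v_n\le CS$. In particular, $\chi_n\boldsymbol\theta_{\perp,n}\to0$ almost surely.*

The case $R=\infty$ is Theorem 1 of [3].

**PROOF.** Let $Y_n$ be the $\boldsymbol\theta$-component of $G_n$. Since $J_\perp W_nJ=0$, we have $\boldsymbol\theta_{\perp,n}=J_\perp W_n(\boldsymbol\theta_{\perp,n-1}-\gamma_nY_n)$. Fix $\lambda\in(\sqrt\rho,1)$. The independence of $W_n$ and the inequality $|a+b|^2\le|a|^2/\lambda+|b|^2/(1-\lambda)$ give
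$$v_n\le\rho\,\mathbb E\big[\chi_n|\boldsymbol\theta_{\perp,n-1}-\gamma_nY_n|^2\big]\le\lambda v_{n-1}+\frac{\sigma^2\gamma_n^2}{1-\lambda}.$$
Summing over $1\le n\le k$ yields $(1-\lambda)\sum_{n=0}^kv_n\le CS$ for every $k$. Hence $\sum_n\chi_n|\boldsymbol\theta_{\perp,n}|^2$ has finite mean and is finite almost surely. □

Next we control the noise in the average, $e_n=z_n-z_{n-1}+\gamma_nh(x_{n-1})\in\mathcal H$.

**LEMMA 1.** *Under Assumptions 1–3 and for $R<\infty$, the sums $m_n=\sum_{k=1}^n\chi_ke_k$ form a martingale with $\mathbb E|m_n|^2\le CS$.*

**PROOF.** From (1) and $A_n\Pi=\Pi$,
$$z_n-z_{n-1}=\Pi A_n(x_{n-1}-z_{n-1}-\gamma_nG_n).\tag{2}$$
Since $\Pi\,\mathbb EA_n=\Pi$, the mean of (2) given $\mathcal F_{n-1}$ is $-\gamma_nh(x_{n-1})$. So $e_n$ is (2) minus its conditional mean. The entries of $A_n$ lie in $[0,1]$, and therefore
$$\mathbb E|\chi_ne_n|^2\le\mathbb E\big[\chi_n|z_n-z_{n-1}|^2\big]\le C(v_{n-1}+\gamma_n^2).$$
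Martingale differences are orthogonal, so the claim follows from Theorem 1. □

The remaining step is deterministic.

**ASSUMPTION 4.** *The set $F(\mathcal L)$ has empty interior.*

**LEMMA 2.** *Let $F$ be continuously differentiable, and let Assumptions 2 and 4 hold. If a bounded sequence in $\mathcal H$ satisfies*
$$y_n=y_{n-1}-\gamma_n\big(\nabla F(y_{n-1})+o(1)\big),$$
*then all its cluster points lie in $\mathcal L$.*

**PROOF.** Suppose that $p\notin\mathcal L$ is a cluster point. Take a smooth function $\psi$ with $\psi(p)=1$ whose support is compact and disjoint from the closed set $\mathcal L$. Put
$$V=F+s\psi,\qquad D=\nabla V\cdot\nabla F=|\nabla F|^2+s\,\nabla\psi\cdot\nabla F.$$
On the support of $\psi$, $|\nabla F|$ is bounded away from zero. So for all small $s>0$ we have $D>0$ outside $\mathcal L$. By Assumption 4, we can choose such an $s$ with $V(p)=F(p)+s\notin F(\mathcal L)=V(\mathcal L)$. Then $D>0$ on the whole level set $\{V=V(p)\}$. Let $B$ be a closed ball containing the sequence. By compactness, there is $\delta>0$ such that $D\ge2\delta$ on $B\cap\{|V-V(p)|\le2\delta\}$.

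Let $a_n=V(y_n)-V(p)$, so that $0$ is a cluster point of $(a_n)$. The mean value theorem and the uniform continuity of $\nabla V$ on $B$ give $a_n-a_{n-1}=-\gamma_n(D(y_{n-1})+o(1))$. Hence, for all large $n$,
$$|a_n-a_{n-1}|\le\delta,\qquad\text{and}\qquad a_n\le a_{n-1}-\delta\gamma_n\ \text{ if }\ |a_{n-1}|\le2\delta.$$
At some such time the sequence is in $[-2\delta,2\delta]$. Since $\sum_n\gamma_n=\infty$, it then leaves this interval downwards. From then on it stays below $-\delta$: a step from below $-2\delta$ is too short to reach $-\delta$, and a step from $[-2\delta,-\delta)$ goes down. So $0$ is not a cluster point of $(a_n)$, a contradiction. □

We can now prove the main result. Let $\mathcal B$ be the event $\{\sup_n|x_n|<\infty\}$.

**THEOREM 2.** *Under Assumptions 1–4, almost surely on $\mathcal B$,*
$$\boldsymbol\theta_{\perp,n}\to0\qquad\text{and}\qquad\operatorname{dist}(z_n,\mathcal L)\to0.\tag{3}$$
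*Moreover, the cluster points of $(x_n)$ form a connected subset of $\mathcal L$, and $f^*(x_n)$ converges. If $\mathcal L$ is totally disconnected, then $x_n$ converges to a point of $\mathcal L$.*

**PROOF.** An $L^2$-bounded martingale converges almost surely [11]. So by Theorem 1 and Lemma 1, with probability one, $\chi_n\boldsymbol\theta_{\perp,n}\to0$ and $m_n$ converges for every integer $R$. On $\mathcal B$, some integer $R$ makes all the $\chi_n$ equal to one. Thus $x_n-z_n\to0$ and $\sum_ne_n$ converges.

Put $y_n=z_n+\sum_{k>n}e_k$. Then $y_n-x_n\to0$. As $h$ is uniformly continuous on bounded sets,
$$y_n-y_{n-1}=-\gamma_nh(x_{n-1})=-\gamma_n\big(\nabla F(y_{n-1})+o(1)\big).$$
By Lemma 2, the common cluster set $\Omega$ of the bounded sequences $x_n$, $y_n$ and $z_n$ lies in $\mathcal L$. This proves (3).

If $\Omega$ split into two disjoint non-empty compact parts, then $y_n$ would cross the gap between them infinitely often with vanishing steps, and would have a cluster point in the gap. So $\Omega$ is connected. Then $F(\Omega)$ is an interval contained in $F(\mathcal L)$, hence a single value. The remaining claims follow. □

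For matrix factorization with squared error and bounded ratings, the loss is a polynomial with bounded coefficients. Assumption 3 is then immediate, and Assumption 4 follows from Sard's theorem. Theorem 2 therefore applies whenever the steps satisfy Assumption 2 and the communication satisfies Assumption 1 and is independent of the data. It matters here that no compact sublevel set is required, since multiplying the user vectors and dividing the item vectors by the same constant leaves the loss unchanged.

## 4. STABILITY

This section is not needed for Theorem 2. It shows what the sublevel set hypotheses of [3] imply about $\mathbb P(\mathcal B)$.

**ASSUMPTION 5.** *There are $0<M_0<M_1$ such that $\mathcal L\subset\{F<M_0\}$ and $K=\{F\le M_1\}$ is compact.*

In [3] the compact set is written with a strict inequality. Taken literally, it would be open and compact, hence empty, and the theorem would be vacuous. We use the closed sublevel set, as in [2].

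Under Assumption 5 the set $\mathcal L$ is bounded, so (3) implies $\mathcal B$. Hence, under Assumptions 1–5, *the probability of (3) is exactly $\mathbb P(\mathcal B)$*. Part (a) below is a probabilistic form of Theorem 2.2 of [2]. Part (b) is the usual supermartingale criterion (compare [15] and Theorem 3 of [6]).

**THEOREM 3.** *Let Assumptions 1–3 hold.*

*(a) If Assumption 5 holds and $F(z_0)\le M_1$, then $\mathbb P(\mathcal B)\ge1-CS$.*

*(b) If the moment bound in Assumption 3 is global, $h$ is Lipschitz, and all sublevel sets of $F$ are compact, then $\mathbb P(\mathcal B)=1$ for every $x_0$.*

**PROOF.** (a) There is $\eta\in(0,1]$ such that
$$y\in K,\quad|x-y|\le2\eta,\quad0<\gamma\le\eta\quad\Longrightarrow\quad y-\gamma h(x)\in K.\tag{4}$$
Otherwise $F(y)\le M_1<F(y-\gamma h(x))$ along a sequence of triples with $\gamma\to0$ and $x,y\to q\in K$. Continuity gives $F(q)=M_1$, and the mean value theorem gives $-|\nabla F(q)|^2\ge0$. Thus $q\in\mathcal L$, contrary to Assumption 5.

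By taking $C\ge\eta^{-2}$ we may assume $S\le\eta^2$, so that every $\gamma_n\le\eta$. Let $R=2+\max_{y\in K}|y|$. Doob's inequality $\mathbb P(\sup_n|m_n|>\eta)\le\eta^{-2}\sup_n\mathbb E|m_n|^2$, Lemma 1, Markov's inequality and Theorem 1 show that, with probability at least $1-CS$,
$$|m_n|\le\eta\quad\text{and}\quad\chi_n|\boldsymbol\theta_{\perp,n}|\le\eta\qquad\text{for all }n\ge0.$$
On this event, we show by induction that $\chi_n=1$ and that $\tilde y_n=z_n-m_n$ lies in $K$. Both hold for $n=0$. If they hold for $n-1$, then $|x_{n-1}-\tilde y_{n-1}|\le2\eta$, so $|x_{n-1}|\le R$ and $\chi_n=1$. Hence $\tilde y_n=\tilde y_{n-1}-\gamma_nh(x_{n-1})$, which lies in $K$ by (4).

(b) Now Theorem 1 applies with $R=\infty$. If $L$ is the Lipschitz constant of $h$, then $F(z')\le F(z)+h(z)\cdot(z'-z)+\frac L2|z'-z|^2$ on $\mathcal H$, and $-h(z)\cdot h(x)\le\frac14|h(z)-h(x)|^2\le\frac{L^2}4|z-x|^2$. Together with (2), this gives
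$$\mathbb E[F(z_n)\mid\mathcal F_{n-1}]\le F(z_{n-1})+\xi_n,\qquad \xi_n=C(1+\gamma_n)|\boldsymbol\theta_{\perp,n-1}|^2+C\gamma_n^2,$$
where $\sum_n\mathbb E\xi_n<\infty$. So $F(z_n)-\min F+\mathbb E[\sum_{k>n}\xi_k\mid\mathcal F_n]$ is a non-negative supermartingale, and is therefore bounded almost surely. Thus $z_n$ is bounded, and $x_n-z_n\to0$ by Theorem 1. □

## 5. COUNTEREXAMPLES

Theorem 2 of [3] assumes our Assumptions 1, 2, 4 and 5, together with the following:

- the steps are non-increasing and $\gamma_n/\gamma_{n+1}\to1$;
- the losses are continuously differentiable and bounded below;
- the second moment of $\nabla_\theta\boldsymbol f$ is uniformly bounded;
- $\nabla_\varphi\boldsymbol f$ and the average over users of $\nabla_\theta\boldsymbol f$ are uniformly Lipschitz in $\boldsymbol\theta$;
- the initial loss is below $M_0$.

Each example below satisfies all these conditions. We take $N=d_1=1$, $W_n=1$, $\theta_0=0$ and
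$$\boldsymbol f=\log(1+\theta^2)+g(\varphi,X),\qquad g\ge0.$$
The third and fourth conditions then hold automatically, and $\theta_n=0$ for all $n$.

### 5.1 The trajectory may be unbounded

Let $g=\varphi^4/4$, $\gamma_n=1/n$, $\varphi_0=2$, $M_0=5$ and $M_1=6$. Then $\mathcal L=\{0\}$, Assumption 3 holds, and $\varphi_n=\varphi_{n-1}(1-\varphi_{n-1}^2/n)$. If $\varphi_{n-1}^2\ge3n$, then $|\varphi_n|\ge2|\varphi_{n-1}|$ and so $\varphi_n^2\ge3(n+1)$. By induction $|\varphi_n|\to\infty$, and (3) fails.

### 5.2 The private gradient needs a moment condition

Put $t_k=4^{2^k}$ for $k\ge1$. Let $1/\gamma_n$ run through the positive integers in order, taking each value $t_k$ exactly $t_k^{3/2}$ times and every other value once. These steps satisfy all the conditions above. Let $X$ be symmetric, with $|X|=t_k$ with probability $t_k^{-3/2}$ and $X=0$ otherwise. Then $\mathbb E|X|<\infty$.

Choose a smooth, compactly supported $b$ with $|b|\le1$ and $b'(0)=1$, and set
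$$g=\varphi^2/2+Xb(\varphi)+|X|.$$
Since $\mathbb Eg=\varphi^2/2+\mathbb E|X|$, we have $\mathcal L=\{0\}$. Take $\varphi_0=0$ and any $M_1>M_0>\mathbb E|X|$.

At most $t_k+kt_k^{3/4}\le2t_k$ indices $n$ have $1/\gamma_n<t_k$. Therefore
$$\sum_n\mathbb P(\gamma_n|X_n|>1)\le\sum_k2t_k^{-1/2}<\infty,\qquad\sum_n\mathbb P(\gamma_n|X_n|=1)=\sum_k1=\infty.$$
By the Borel–Cantelli lemmas, almost surely $\gamma_n|X_n|\le1$ for large $n$, with equality infinitely often. The recursion is
$$\varphi_n=(1-\gamma_n)\varphi_{n-1}-\gamma_nX_nb'(\varphi_{n-1}).$$
It contracts outside the support of $b$ and has bounded jumps inside, so $\varphi_n$ is bounded. But $\varphi_n\to0$ would force $\gamma_nX_n\to0$. Thus $\mathbb P(\mathcal B)=1$, while (3) fails almost surely.

### 5.3 The iterates need not converge to a point

This is a variant of the classical spiral examples for gradient flows (see [1]). Let $\varphi\in\mathbb R^2$ have polar coordinates $(r,\alpha)$. Put $g=0$ for $r\le1$, and for $r>1$ put
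$$t=\frac1{r-1},\qquad w=t-\alpha,\qquad g=e^{-t+2\sin w}.$$
The function $g$ is smooth, its Hessian is bounded in norm by some $L$, and Assumption 3 holds. For $r>1$,
$$\nabla g=g\,\big[(2\cos w-1)\nabla t-2\cos w\,\nabla\alpha\big]\ne0,$$
because $\nabla t$ and $\nabla\alpha$ are orthogonal, with lengths $t^2$ and $1/r$. So the critical set is the unit disc, and the only critical value is $0$. Take $M_0=e^{-4}$, $M_1=e^{-3}$, $r_0=8/7$ and $\gamma_n=1/(2Ln)$. Assumption 5 holds because $\liminf_{r\to\infty}g\ge e^{-2}$, and the initial loss is at most $e^{-5}$.

With these steps $g(\varphi_n)$ is non-increasing, so the trajectory is bounded. Since $|\nabla g|\le L(r-1)$, each step is at most half as long as the distance to the disc. Hence $r_n>1$, and Lemma 2 gives $r_n\to1$ and $t_n\to\infty$.

Follow $\alpha$ continuously along the steps. Near the circle, $\nabla^2w=O(t^3)$ and $\nabla g=O(t^2g)$. Taylor's formula gives
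$$w_n-w_{n-1}=-\gamma_ng\,\big[(2\cos w-1)t^4+2r^{-2}\cos w+O(t^7g)\big],$$
with the right side evaluated at $\varphi_{n-1}$. Since $g\le e^{2-t}$, these increments tend to zero, and for large $n$ they are negative whenever $\cos w_{n-1}\ge1/2$. So $w_n$ eventually cannot cross any interval $[2\pi k-\pi/3,\,2\pi k+\pi/3]$ upwards, and it is bounded above. Therefore $\alpha_n=t_n-w_n\to\infty$. As the steps vanish, every point of the unit circle is a cluster point of $\varphi_n$.

## 6. CONCLUSIONS

Convergence of the peer-to-peer algorithm follows from a linear recursion for the disagreement, one square-integrable martingale, and one level-crossing argument for a perturbed loss. Under a local moment condition, almost every bounded trajectory reaches consensus and approaches the critical set. The examples show that neither boundedness nor the moment condition can be omitted, and that the hypotheses of [3] do not give convergence to a single point.
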